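\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dist}{dist}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dexp}{D_{\mathrm{exp}}}
\newcommand{\Dch}{D_{\mathrm{ch}}}
\newcommand{\Dhil}{D_{\mathrm{H}}}

\title{Lower Bounds and Extremal Maps for the\\ Local Distance Lemma on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local distance lemma of Karkhaneei and Mahdavi-Amiri compares distance functions on a Riemannian ball of small radius $r$ with their counterparts in normal coordinates. We ask how far its error can be reduced by using another map. Let $K_+$ and $K_-$ be the suprema of the positive and negative parts of the sectional curvature at the center. Up to $O(r^3)$, normal coordinates have bi-Lipschitz distortion $1+(K_++K_-)r^2/6$. We prove, in finite and infinite dimension, that no chart can lower the coefficient $K_++K_-$ below $\max\{K_+,K_-\}$, and that no map into a Hilbert space can lower it below $\max\{K_+,c_2K_-\}$, where $c_2=0.30335\ldots$. Both bounds are attained on products of surfaces. Our main result is that, if all sectional curvatures at the center equal $-a<0$, then the least distortion in Hilbert space is $1+c_nar^2/6+O(r^3)$, with an explicit algebraic number $c_n<1$ for each dimension $2\le n\le\infty$. We also show that, in finite dimension, normal coordinates are optimal to second order among all maps into Hilbert spaces exactly when $K_-=0$. Applications are given to moduli of weak sharp minima and to Stiefel manifolds.
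\end{abstract}

\section{Introduction}

A local question about optimization on a Riemannian manifold is often settled by moving it to a linear space. If the question involves a distance function, as it does for weak sharp minima \cite{BF,LMWY}, one has to know how much distances change on the way. Karkhaneei and Mahdavi-Amiri \cite{KM} gave such an estimate, the local distance lemma, for manifolds modeled on Hilbert spaces. It says that on a ball of small radius $r$ about $p$, the map $\exp_p^{-1}$ changes distance functions by a factor within $1\pm\|R_p\|r^2/6+O(r^3)$, where $R_p$ is the curvature tensor. Their necessary conditions for nonconvex weak sharp minima rest on this lemma, and its proof is a bound on the bi-Lipschitz distortion of $\exp_p^{-1}$.

The search for maps of least distortion comes from cartography. Milnor \cite{Milnor} proved that normal coordinates give the best planar map of a spherical cap. Kloeckner \cite{Kloeckner} obtained lower bounds for maps from a manifold of higher curvature to a manifold of lower curvature and the same finite dimension. Maor and Shachar \cite{MS} studied a mean square analogue on small balls. When the target may have larger dimension, Eriksson-Bique \cite{EB} bounded the distortion in terms of curvature, diameter and dimension. These works do not give the least distortion of a small negatively curved ball in Hilbert space, and we have not found it elsewhere, even for the hyperbolic plane.

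Our main goal is to compute this quantity to second order. We prove that if the manifold has dimension $2\le n\le\infty$ and all sectional curvatures at $p$ equal $-a<0$, then the least distortion is $1+c_nar^2/6+O(r^3)$, where
\begin{equation}\label{eq:cn}
c_n:=\frac{2(n-1)}{n+2}\,(1-t_n)^2(1+2t_n),\qquad
t_n:=\left(1-\sqrt{\frac{n+2}{3n}}\right)^{1/2}.
\end{equation}
For $n=\infty$, these expressions are read as limits. Thus
\[
c_2=0.30335\ldots,\qquad c_3=0.39445\ldots,\qquad c_\infty=0.56318\ldots,
\]
whereas normal coordinates give $1$ in place of $c_n$. The extremal map bends the ball into extra dimensions, quadratically up to the radius $(1-t_n)r$ and linearly along rays beyond it. The matching lower bound comes from a sharp Poincar\'e type inequality.

We then determine the largest improvement of the lemma that is possible on any manifold. Let $K_+$ and $K_-$ be the suprema of the positive and negative parts of the sectional curvature at $p$, and write a distortion as $1+Cr^2/6+O(r^3)$. Normal coordinates have $C=K_++K_-$. Charts have $C\ge\max\{K_+,K_-\}$, and maps into Hilbert spaces have $C\ge\max\{K_+,c_2K_-\}$. So a change of chart reduces $C$ by a factor of at most $2$, an arbitrary map reduces it by a factor of at most $1+1/c_2=4.296\ldots$, and we show that both factors occur. For finite dimensional spaces of constant curvature, the bound for charts can also be obtained by Milnor's argument, applied to the chart or its inverse. Our proof covers arbitrary curvature and infinite dimension.

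The lemma in \cite{KM} is stated for sets whose closure contains $p$, while distortion controls the distance functions of all sets. We prove that the lower bound for charts persists under this restriction. For general maps, our lower bounds concern the estimate for all sets.

The paper has the following plan. Section 2 recalls distortion and spherical harmonics. Section 3 gives an expansion of the distance on a small ball. In Section 4, we treat maps into Hilbert spaces and prove the main result. In Section 5, we treat charts. Section 6 contains two applications, and Section 7 lists what remains open.

\section{Metric Spaces and Spherical Harmonics}

All Hilbert spaces are real, and $|\cdot|$ denotes their norms. We write $|x\wedge y|^2:=|x|^2|y|^2-\langle x,y\rangle^2$. In a metric space $(M,d)$, we put $\dist(u;\Omega):=\inf_{v\in\Omega}d(u,v)$.

\begin{definition}[distortion]
Let $\psi$ map $M$ into a Hilbert space. Denote by $l(\psi)$ and $L(\psi)$ the infimum and the supremum of $|\psi(u)-\psi(v)|/d(u,v)$ over $u\ne v$. The distortion of $\psi$ is $D(\psi):=L(\psi)/l(\psi)$. It is infinite if $l(\psi)=0$ or $L(\psi)=\infty$.
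\end{definition}

For a map of finite distortion, the estimate
\begin{equation}\label{eq:sets}
l\,\dist(u;\Omega)\le\dist(\psi(u);\psi(\Omega))\le L\,\dist(u;\Omega)
\end{equation}
holds for all $u$ and all nonempty $\Omega$ with $l=l(\psi)$ and $L=L(\psi)$. Singletons show that these constants are the best ones.

We need some classical facts about the sphere $\mathbb{S}^{n-1}$, $2\le n<\infty$; see \cite{AH}. Spherical harmonics of degree $j$ are eigenfunctions of the Laplacian with eigenvalue $j(j+n-2)$, and $L^2(\mathbb{S}^{n-1})$ has an orthonormal basis of spherical harmonics. If $\phi$ has degree $j$, then its mean over $\{\zeta:\langle\xi,\zeta\rangle=\chi\}$ is $P_j(\chi)\phi(\xi)$, where
\[
P_j(\chi)=\E\big(\chi+i\sqrt{1-\chi^2}\,Z\big)^j
\]
and $Z$ is a coordinate of a uniform random point of $\mathbb{S}^{n-2}$. The variable $Z$ is symmetric, $|Z|\le1$, and $\E Z^2=1/(n-1)$. Hence $P_1(\chi)=\chi$,
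\begin{equation}\label{eq:P23}
\frac{1-P_2(\chi)}{1-\chi}=\frac{n}{n-1}(1+\chi),\qquad
\frac{1-P_3(\chi)}{1-\chi}=1+\frac{n+2}{n-1}\chi(1+\chi),
\end{equation}
and
\begin{equation}\label{eq:Pj}
|P_j(\chi)|\le\E\big|\chi+i\sqrt{1-\chi^2}\,Z\big|^2=\chi^2+\frac{1-\chi^2}{n-1}\qquad(j\ge2).
\end{equation}

\section{Distances on Small Riemannian Balls}

Throughout, $(\M,g)$ is a connected $C^\infty$ Riemannian manifold of dimension $2\le n\le\infty$, modeled on a Hilbert space, and $g$ induces the topology of each tangent space. Fix $p\in\M$. Let $\B$ be the closed unit ball of $T_p\M$, and let $B_r$ be the open ball of radius $r$ about $p$. Let $K(x,y)$ be the sectional curvature of the plane spanned by $x,y\in T_p\M$, and put
\[
R(x,y):=K(x,y)|x\wedge y|^2,\qquad K_+:=\max\{0,\sup K\},\qquad K_-:=\max\{0,-\inf K\}.
\]
The form $R$, extended by zero to dependent pairs, is bounded on $\B\times\B$ and quadratic in each variable. For small $r$, the map $\exp_p$ is a diffeomorphism from $\{|x|<r\}$ onto $B_r$, with $d(p,\exp_px)=|x|$ and
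\begin{equation}\label{eq:taylor}
(\exp_p^*g)_x(w,w)=|w|^2-\tfrac13R(x,w)+O(|x|^3|w|^2);
\end{equation}
see \cite{Lang,KM}. We always take $r$ small and write
\[
\eps:=r^2/3 .
\]
The constants in $O(\cdot)$ depend only on $(\M,g,p)$.

\begin{definition}[least distortions]
A chart on $B_r$ is a homeomorphism of $B_r$ onto an open subset of a Hilbert space. We denote by $\Dexp(r)$ the distortion of $\exp_p^{-1}$ on $B_r$, by $\Dch(r)$ the infimum of the distortions of all charts on $B_r$, and by $\Dhil(r)$ the infimum over all maps of $B_r$ into Hilbert spaces.
\end{definition}

Clearly, $\Dhil\le\Dch\le\Dexp$. For distinct $x,y\in\B$, define
\[
d_r(x,y):=\frac{d(\exp_prx,\exp_pry)}{r},\qquad q(x,y):=\frac{R(x,y)}{|x-y|^2}.
\]
Then $q(x,y)=K(x,y)h^2$, where $h$ is the distance from $0$ to the line through $x$ and $y$. This line meets $\B$ in a segment of length $2\sqrt{1-h^2}$, so
\begin{equation}\label{eq:q}
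-K_-\big(1-\tfrac14|x-y|^2\big)\le q(x,y)\le K_+\big(1-\tfrac14|x-y|^2\big).
\end{equation}
The next expansion is classical in finite dimension. We include a proof because we need a uniform relative error in every dimension.

\begin{lemma}[two-point expansion]\label{lem:exp}
Uniformly for distinct $x,y\in\B$,
\[
d_r(x,y)^2=|x-y|^2\big(1-\eps q(x,y)+O(r^3)\big).
\]
The squared $d_r$-length of the segment $[x,y]$ has the same expansion.
\end{lemma}

\begin{proof}
By \eqref{eq:taylor}, the rescaled metric at $z\in4\B$ is $|w|^2-\eps R(z,w)+O(r^3)|w|^2$. Put $\ell:=|x-y|$ and $\sigma(\tau):=x+\tau(y-x)$. Since $R(\sigma,\dot\sigma)=R(x,y)$, the segment has length
\begin{equation}\label{eq:seg}
\ell-\frac{\eps R(x,y)}{2\ell}+O(r^3\ell).
\end{equation}
Let $\gamma$ be a curve from $x$ to $y$ which is no longer than the segment. It stays in $4\B$, so its Euclidean length $\ell'$ satisfies $\ell\le\ell'\le(1+O(r^2))\ell$. Parametrize it on $[0,1]$ with constant Euclidean speed. Then
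\[
\int_0^1|\dot\gamma-\dot\sigma|^2d\tau=\ell'^2-\ell^2=O(r^2\ell^2).
\]
Thus $\sup|\gamma-\sigma|=O(r)$ and $\int_0^1R(\gamma,\dot\gamma)\,d\tau=R(x,y)+O(r\ell^2)$. The length of $\gamma$ is therefore
\[
\ell'-\frac{\eps}{2\ell'}\int_0^1R(\gamma,\dot\gamma)\,d\tau+O(r^3\ell)
\ge\ell-\frac{\eps R(x,y)}{2\ell}-O(r^3\ell).
\]
So $d_r(x,y)$ is also given by \eqref{eq:seg}, and squaring completes the proof.
\end{proof}

We identify a map $\psi$ on $B_r$ with $F(x):=\psi(\exp_prx)$, which has the same distortion with respect to $d_r$. If this distortion $D$ is finite, then $F$ extends continuously to $\B$. After a translation and a dilation, we have
\begin{equation}\label{eq:norm}
F(0)=0,\qquad D^{-1}d_r(x,y)\le|F(x)-F(y)|\le d_r(x,y)\qquad(x,y\in\B).
\end{equation}
We call such an $F$ normalized. By Lemma \ref{lem:exp}, its derivative in a unit direction $w$, wherever it exists, satisfies
\begin{equation}\label{eq:der}
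|\partial_wF(x)|^2\le1-\eps R(x,w)+O(r^3).
\end{equation}
Upper bounds will come from the following consequence of the lemma.

\begin{corollary}\label{cor:up}
Let $e$ be a bounded function independent of $r$. Suppose that maps $F=F_r$ satisfy
\[
|F(x)-F(y)|^2=|x-y|^2\big(1+\eps e(x,y)+O(r^3)\big)
\]
for distinct $x,y\in\B$. Then their distortion is
\[
1+\big(\sup(q+e)-\inf(q+e)\big)r^2/6+O(r^3).
\]
In particular, $\Dexp(r)=1+(K_++K_-)r^2/6+O(r^3)$.
\end{corollary}

\begin{proof}
We have $|F(x)-F(y)|/d_r(x,y)=1+\eps(q+e)/2+O(r^3)$, which gives the first assertion. Radial pairs and short chords of the unit sphere show, together with \eqref{eq:q}, that $\sup q=K_+$ and $\inf q=-K_-$.
\end{proof}

\section{Distortion of Maps into Hilbert Spaces}

We first prove two Euclidean lemmas, an inequality and a construction. For $2\le n\le\infty$, put $\eta:=1/n$ (so $\eta=0$ if $n=\infty$), $t:=t_n$ and $\rho_0:=1-t$. The definition of $t_n$ reads
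\begin{equation}\label{eq:t}
3(1-t^2)^2=1+2\eta .
\end{equation}
It gives $(1+2\eta)/(1+t)=3\rho_0^2(1+t)$, and hence a second expression for $c_n$:
\begin{equation}\label{eq:cn2}
c_n=\frac{2(1-\eta)}{1+2\eta}\,\rho_0^2(1+2t)=\frac{1-\eta}{1+t}-\frac{1-\eta}{1+2\eta}\,\rho_0^3 .
\end{equation}
In particular, $0<c_n<1$. The construction will produce the first expression, and the inequality the second.

\subsection{A Poincar\'e Type Inequality}

Bounding Hilbert space distortion from below by a quadratic inequality is a standard method; see \cite{LLR}. The task is to find the inequality that is sharp for the space at hand.

\begin{lemma}[chord inequality]\label{lem:poincare}
Let $2\le n<\infty$, and let $(\xi,w)$ be a uniform random orthonormal pair in $\mathbb{R}^n$. Put
\[
\chi:=\frac{2(1-\eta)}{1+t}-1,\qquad \zeta:=\chi\xi+\sqrt{1-\chi^2}\,w,\qquad
\omega(\rho):=\min\{\rho/\rho_0,1\}^{n-1}.
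\]
Then every Lipschitz map $F$ from the closed unit ball into a Hilbert space satisfies
\begin{equation}\label{eq:poincare}
\frac{\E|F(\xi)-F(\zeta)|^2}{2(1-\chi)}\le
\int_0^1\Big(\omega(\rho)\,\E|(\partial_\xi F)(\rho\xi)|^2+\rho\,\omega'(\rho)\,\E|(\partial_wF)(\rho\xi)|^2\Big)d\rho .
\end{equation}
\end{lemma}

\begin{proof}
We first locate the parameters. We have $t_2\le t<t_\infty<0.651$ and $t_2<3/7$. By \eqref{eq:t},
\[
1+\chi=\frac{3t^2(2-t^2)}{1+t}.
\]
This function increases on $(0,2/3]$, where its logarithmic derivative is at least $3-\frac67-1$. Its value at $t_2$ is $1/(1+t_2)>0.7$, and its value at $0.651$ is less than $1.22$. With $s:=(1-t)/(1+t)$, we thus have
\begin{equation}\label{eq:range}
-0.3<\chi<0.22,\qquad 0.21<s<1,\qquad 1+\chi=(1-\eta)(1+s).
\end{equation}

By summing over coordinates, we may assume that $F$ is real valued. Expand $F(\rho\,\cdot)$ in spherical harmonics. By Parseval's identity, both sides of \eqref{eq:poincare} split into sums over the terms $f(\rho)\phi(\xi)$ of the expansion, where $\E\phi(\xi)^2=1$. The term of degree zero contributes nothing on the left. For a term of degree $j\ge1$, the function $f$ is Lipschitz and $f(0)=0$. Its contribution on the left is $m_jf(1)^2$, where
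\[
m_j:=\frac{1-P_j(\chi)}{1-\chi}.
\]
Averaging over $w$ gives $1/(n-1)$ times the squared tangential gradient. Also, $\rho\omega'=(n-1)\omega$ on $(0,\rho_0)$, and $\omega'=0$ on $(\rho_0,1)$. So the contribution on the right is
\[
\rho_0^{1-n}\int_0^{\rho_0}\Big(f'^2+\frac{j(j+n-2)}{\rho^2}f^2\Big)\rho^{n-1}d\rho+\int_{\rho_0}^1f'^2d\rho .
\]
Expanding $\int_0^{\rho_0}(f'-jf/\rho)^2\rho^{n-1}d\rho\ge0$ and integrating by parts, we see that the first summand is at least $jf(\rho_0)^2/\rho_0$. The second is at least $(f(1)-f(\rho_0))^2/t$. By the Cauchy--Schwarz inequality, their sum is at least $\Lambda_jf(1)^2$, where
\[
\Lambda_j:=\frac{1}{\rho_0/j+t}=\frac{1+s}{1-(1-2/j)s}.
\]

It remains to prove that $m_j\le\Lambda_j$ for all $j\ge1$. We have $m_1=\Lambda_1=1$. By \eqref{eq:P23} and \eqref{eq:range}, $m_2=\Lambda_2=1+s$. For $j=3$, note that
\[
(1+2\eta)\chi=s-\eta(1-s)-2\eta^2(1+s)\le s .
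\]
Hence
\[
m_3=1+(1+s)(1+2\eta)\chi\le1+s+s^2\le\frac{1+s}{1-s/3}=\Lambda_3,
\]
where the last inequality is equivalent to $s(1-s)^2\ge0$. For $j\ge4$, we use \eqref{eq:Pj} and \eqref{eq:range} to get
\[
m_j\le1+s+\frac{2\chi^2}{1-\chi}<1+s+0.14<1+s+\frac{s(1+s)}{2-s}=\Lambda_4\le\Lambda_j .
\]
Indeed, the convex function $2\chi^2/(1-\chi)$ is less than $0.139$ at $-0.3$ and at $0.22$, while the increasing function $s(1+s)/(2-s)$ exceeds $0.141$ at $0.21$.
\end{proof}

\subsection{An Extremal Map}

Our maps combine a displacement of order $\eps$ within $T_p\M$ with a displacement of order $\sqrt\eps$ orthogonal to it. This scaling is borrowed from the von K\'arm\'an theory of plates. The angular part of the second displacement is the classical Veronese map. Its radial profile is the one that gives equality in Lemma \ref{lem:poincare} in degree two.

\begin{lemma}[bending lemma]\label{lem:bend}
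Let $\B$ be the closed unit ball of a Hilbert space $T$ of dimension $2\le n\le\infty$. There are a Hilbert space $H$ and Lipschitz maps $X\colon\B\to T$ and $Y\colon\B\to H$ such that
\[
N(x,y):=|Y(x)-Y(y)|^2-\langle x-y,X(x)-X(y)\rangle-|x\wedge y|^2
\]
satisfies $-c_n|x-y|^2\le N(x,y)\le0$ for all $x,y\in\B$.
\end{lemma}

\begin{proof}
Put
\[
\lambda:=\frac{2}{1-\eta},\qquad \kappa:=\frac{2(1-\eta)}{1+2\eta}\le2,\qquad \beta:=\sqrt{3\kappa/4},
\]
so that $\lambda\beta^2=1+\kappa=3/(1+2\eta)$. For a unit vector $\xi$, let $Q(\xi):=(\xi\otimes\xi-\eta I)/\sqrt{1-\eta}$, an element of the space $H$ of Hilbert--Schmidt operators on $T$. Then
\[
\langle Q(\xi_1),Q(\xi_2)\rangle=1-\tfrac\lambda2\big(1-\langle\xi_1,\xi_2\rangle^2\big).
\]
Thus $|Q|=1$, and the differential of $Q$ multiplies lengths by $\sqrt\lambda$. Define
\[
v(\rho):=2\beta\int_0^\rho\min\{\tau,\rho_0\}\,d\tau,\qquad S(\rho):=\int_0^\rho v'(\tau)^2d\tau,
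\]
\[
X(\rho\xi):=S(\rho)\xi,\qquad Y(\rho\xi):=v(\rho)Q(\xi).
\]
For $\rho\le\rho_0$, we have $v=\beta\rho^2$ and $S=\kappa\rho^3$. For $\rho=z\rho_0$ with $z\ge1$, we have $v=\beta\rho_0^2(2z-1)$ and $S=\kappa\rho_0^3(3z-2)$. The maps $X$ and $Y$ are polynomial near $0$, and they are $C^1$ with bounded derivatives. Moreover, $v(1)=\beta(1-t^2)$, so \eqref{eq:t} and \eqref{eq:cn2} give $\lambda v(1)^2=1$ and $S(1)=c_n$.

We claim that, on $[0,1]$,
\begin{equation}\label{eq:profile}
S(\rho)\le c_n\rho,\qquad \rho^4\le\lambda v(\rho)^2\le\rho^4+\rho S(\rho).
\end{equation}
The first inequality holds because $S$ is convex. The second holds because $v(\rho)/\rho^2$ is nonincreasing. The third is an equality for $\rho\le\rho_0$, and for $\rho=z\rho_0$ with $z\ge1$ we have
\[
\rho^4+\rho S-\lambda v^2=\rho_0^4\,(z-1)^2(z^2+2z-1-\kappa)\ge0 .
\]

To prove that $N\le0$, consider a point $\rho\xi$ and a vector $w$, and let $w^\perp$ be the component of $w$ orthogonal to $\xi$. Since $S'=v'^2$, the radial terms cancel, and at this point
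\[
|\partial_wY|^2-\langle w,\partial_wX\rangle-|\rho\xi\wedge w|^2
=\frac{\lambda v^2-\rho S-\rho^4}{\rho^2}\,|w^\perp|^2\le0 .
\]
Take $w=y-x$ and integrate along $x+\tau w$, $0\le\tau\le1$. The wedge term is constantly $|x\wedge y|^2$, and $|Y(x)-Y(y)|^2\le\int_0^1|\partial_wY|^2d\tau$. So $N(x,y)\le0$.

For the lower bound, write $x=\rho_1\xi_1$, $y=\rho_2\xi_2$, $u=\langle\xi_1,\xi_2\rangle$, $v_i=v(\rho_i)$ and $S_i=S(\rho_i)$. Direct expansion gives
\begin{align*}
N(x,y)={}&\big[(v_1-v_2)^2-(\rho_1-\rho_2)(S_1-S_2)\big]\\
&-(1-u)(\rho_1S_2+\rho_2S_1)+(1-u^2)(\lambda v_1v_2-\rho_1^2\rho_2^2).
\end{align*}
The bracket is $-(\rho_1-\rho_2)^2$ times the variance of $v'$ on the interval between $\rho_1$ and $\rho_2$. As $0\le v'\le2\beta\rho_0$, this variance is at most $\beta^2\rho_0^2=\frac34\kappa\rho_0^2\le c_n$. By \eqref{eq:profile}, the second term is at least $-2c_n\rho_1\rho_2(1-u)$, and the third is nonnegative. Since $|x-y|^2=(\rho_1-\rho_2)^2+2\rho_1\rho_2(1-u)$, the lower bound follows.
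\end{proof}

\subsection{The Least Distortion}

\begin{theorem}[distortion in Hilbert space]\label{thm:main}
The following hold as $r\to0$.
\begin{enumerate}
\item[(i)] $\Dhil(r)\ge1+K_+r^2/6-O(r^3)$.
\item[(ii)] Let $V\subset T_p\M$ be a subspace of dimension $2\le m<\infty$, and let $K_V$ be the mean of $K$ over the planes in $V$. Then $\Dhil(r)\ge1-c_mK_Vr^2/6-O(r^3)$, uniformly in $V$.
\item[(iii)] If $-b\le K\le-a\le0$ at $p$, then $\Dhil(r)\le1+(b-a+c_na)r^2/6+O(r^3)$.
\end{enumerate}
In particular, if all sectional curvatures at $p$ equal $-a<0$, then
\begin{equation}\label{eq:main}
\Dhil(r)=1+\frac{c_na}{6}\,r^2+O(r^3).
\end{equation}
\end{theorem}

\begin{proof}
For (i) and (ii), let $F$ be a normalized map of distortion $D$.

(i) We use the continuous form of the known argument for cycles \cite{LM}. Let $e_1,e_2$ be orthonormal, and put $f(\tau):=F(e_1\cos\tau+e_2\sin\tau)$. Fourier expansion gives
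\[
\int_0^{2\pi}|f(\tau+\pi)-f(\tau)|^2d\tau\le4\int_0^{2\pi}|f'(\tau)|^2d\tau .
\]
Since $q$ vanishes on antipodal pairs, Lemma \ref{lem:exp}, \eqref{eq:norm} and \eqref{eq:der} yield $D^{-2}\le1-\eps K(e_1,e_2)+O(r^3)$. Taking the supremum over planes, and recalling that $D\ge1$, proves (i).

(ii) Apply Lemma \ref{lem:poincare} to the restriction of $F$ to $V$, with all parameters taken in dimension $m$. We have $|\xi-\zeta|^2=2(1-\chi)$ and $q(\xi,\zeta)=K(\xi,w)(1+\chi)/2$. So the left side of \eqref{eq:poincare} is at least
\[
D^{-2}\Big(1-\eps K_V\frac{1-\eta}{1+t}-O(r^3)\Big).
\]
The weights on the right are nonnegative and satisfy
\[
\int_0^1(\omega+\rho\omega')\,d\rho=1,\qquad \int_0^1\rho^3\omega'\,d\rho=\frac{1-\eta}{1+2\eta}\,\rho_0^3 .
\]
Since $R(\rho\xi,\xi)=0$ and $R(\rho\xi,w)=\rho^2K(\xi,w)$, the estimate \eqref{eq:der} bounds the right side by
\[
1-\eps K_V\frac{1-\eta}{1+2\eta}\,\rho_0^3+O(r^3).
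\]
By \eqref{eq:cn2}, we get $D^2\ge1-\eps c_mK_V-O(r^3)$. None of the error constants depends on $V$ or $m$.

(iii) Take $X$ and $Y$ from Lemma \ref{lem:bend}, and define
\begin{equation}\label{eq:map}
F(x):=\Big(x-\frac{a\eps}{2}X(x),\ \sqrt{a\eps}\,Y(x)\Big).
\end{equation}
Corollary \ref{cor:up} applies with $e=a(N+|x\wedge y|^2)/|x-y|^2$. The function
\[
q+e=\frac{aN(x,y)+(K(x,y)+a)|x\wedge y|^2}{|x-y|^2}
\]
takes its values in $[-c_na-(b-a),0]$, which proves (iii).

For finite $n$, \eqref{eq:main} follows from (ii) with $V=T_p\M$ and (iii) with $b=a$. For $n=\infty$, let $m\to\infty$ in (ii), using the uniformity of the error.
\end{proof}

\begin{remark}
For finite $n$, the values of $Y$ are symmetric and traceless, so \eqref{eq:map} needs only $n(n+3)/2-1$ dimensions. For a surface of Gaussian curvature $K$ at $p$, the answer is now complete: $\Dhil(r)=1+\max\{K,-c_2K\}r^2/6+O(r^3)$, and this is attained in $\mathbb{R}^4$.
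\end{remark}

\begin{corollary}[a universal lower bound]\label{cor:univ}
On every $\M$,
\[
\Dhil(r)\ge1+\max\{K_+,c_2K_-\}\,r^2/6-O(r^3).
\]
For all $a,b\ge0$, equality holds up to $O(r^3)$ on the product of two surfaces of constant curvatures $a$ and $-b$, for which $K_+=a$ and $K_-=b$.
\end{corollary}

\begin{proof}
The bound follows from Theorem \ref{thm:main}(i) and (ii) with $m=2$. On a product, $B_r$ lies in the product of the balls of radius $r$, and squared distances add. If maps $\psi_1,\psi_2$ of these balls are scaled so that $L(\psi_i)=1$, then $D(\psi_1\times\psi_2)\le\max_iD(\psi_i)$. Use normal coordinates on the first factor and \eqref{eq:map} on the second.
\end{proof}

In finite dimension, a single negatively curved plane is enough to make an improvement possible.

\begin{theorem}[optimality of normal coordinates]\label{thm:iff}
Let $n<\infty$. Then $\Dhil(r)=\Dexp(r)+o(r^2)$ if and only if all sectional curvatures at $p$ are nonnegative.
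\end{theorem}

\begin{proof}
If $K_-=0$, apply Corollary \ref{cor:up} and Theorem \ref{thm:main}(i). Suppose that $K_->0$, and let $A:=4K_++1$. The form $A|w|^2-R(x,w)$ is a smooth Riemannian metric on $\{|x|<2\}$. By Nash's theorem \cite{Nash}, every smooth finite dimensional Riemannian manifold has a smooth isometric embedding in a Euclidean space. So there is a smooth map $W$ with $|\partial_wW(x)|^2=A|w|^2-R(x,w)$.

Let $x,y\in\B$ be distinct, and put $w:=(y-x)/|y-x|$. Along $[x,y]$, the vector $\partial_wW$ has constant squared norm $A-q(x,y)$. Hence
\[
\frac{|W(x)-W(y)|^2}{|x-y|^2}=A-q(x,y)-\delta(x,y),
\]
where $\delta$ is the variance of $\partial_wW$ on the segment. The second derivative of $W$ is bounded on the compact set $\B$, so $0\le\delta\le C|x-y|^2$ for some $C$.

Choose $\theta\in(0,1)$ with $4\theta C\le(1-\theta)K_-$, and set
\[
F(x):=\big(\sqrt{1-\theta\eps A}\;x,\ \sqrt{\theta\eps}\;W(x)\big).
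\]
Corollary \ref{cor:up} applies with $q+e=(1-\theta)q-\theta\delta$. By \eqref{eq:q}, this lies between $-(1-\theta)K_-$ and $(1-\theta)K_+$. Thus $\Dhil(r)\le1+(1-\theta)(K_++K_-)r^2/6+O(r^3)$.
\end{proof}

\section{Distortion of Charts}

The map \eqref{eq:map} uses extra dimensions. In infinite dimension, one might hope to find room for them inside a chart. The next lemma rules this out. Its first step is a simple instance of the stability of approximate isometries, which goes back to Hyers and Ulam \cite{HU} and John \cite{John}.

\begin{lemma}[rigidity of charts]\label{lem:rigid}
Let $F$ be a normalized chart of distortion $D\le\Dexp(r)$. Let $V\subset T_p\M$ be a subspace of dimension $2$ or $4$, and put $\mu:=\E|F(\xi)|^2$, where $\xi$ is uniform on the unit sphere of $V$. Suppose that $J$ is an orthogonal map of $V$ with $J^2=-I$, and that $K(\xi,J\xi)=K_0$ for all unit $\xi\in V$. Then
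\[
D^{-2}(1-\eps K_0)-O(r^3)\le\mu\le1-\eps K_0+O(r^3).
\]
\end{lemma}

\begin{proof}
We have $|F(x)-F(y)|^2=(1+O(\eps))|x-y|^2$ and $F(0)=0$. By polarization,
\begin{equation}\label{eq:polar}
\langle F(x),F(y)\rangle=\langle x,y\rangle+O(\eps)\qquad(x,y\in\B).
\end{equation}
The image under $F$ of the open unit ball is open and contains $0$. Its intersection with $\{|z|<1/2\}$ is also relatively closed, since the preimages of a convergent sequence in this intersection form a Cauchy sequence in $\frac34\B$. So the image contains $\{|z|<1/2\}$.

Let $A$ be the linear map on $V$ that agrees with $F$ on an orthonormal basis. For $x\in V\cap\B$, \eqref{eq:polar} gives $\langle F(x)-Ax,F(y)\rangle=O(\eps)$ uniformly in $y\in\B$. The vectors $F(y)$ cover a ball of radius $1/2$ about $0$. Hence $G:=F-A$ is $O(\eps)$ on $V\cap\B$.

Put $\vartheta:=\sqrt r$ and $U:=I\cos\vartheta+J\sin\vartheta$. Consider the symmetric bilinear form
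\[
\Phi(F_1,F_2):=\E\big\langle2\cos\vartheta\,F_1(\xi)-F_1(U\xi)-F_1(U^{-1}\xi),\ F_2(\xi)\big\rangle .
\]
It vanishes when $F_1$ is linear, because $U+U^{-1}=2I\cos\vartheta$. Therefore
\[
\E|F(U\xi)-F(\xi)|^2-4\mu\sin^2(\vartheta/2)=\Phi(F,F)=\Phi(G,G)=O(r^4).
\]
On the other hand, $q(\xi,U\xi)=K_0\cos^2(\vartheta/2)=K_0+O(r)$, so
\[
d_r(\xi,U\xi)^2=4\sin^2(\vartheta/2)\big(1-\eps K_0+O(r^3)\big).
\]
Apply \eqref{eq:norm} and divide by $4\sin^2(\vartheta/2)$, which is of order $r$.
\end{proof}

\begin{theorem}[distortion of charts]\label{thm:chart}
On every $\M$,
\begin{equation}\label{eq:chart}
1+\frac{\max\{K_+,K_-\}}{6}\,r^2-O(r^3)\le\Dch(r)\le1+\frac{K_++K_-}{6}\,r^2+O(r^3).
\end{equation}
For all $a,b>0$, each of the two bounds is attained, up to $O(r^3)$, on some four dimensional manifold with $K_+=a$ and $K_-=b$.
\end{theorem}

\begin{proof}
The upper bound is Corollary \ref{cor:up}. For the lower bound, it is enough to consider normalized charts with $D\le\Dexp(r)$. Apply Lemma \ref{lem:rigid} to a plane $V$ of curvature $K_0$, with $J$ the rotation by a right angle. Since $d_r(0,\xi)=1$, we also have $D^{-2}\le\mu\le1$. Comparing each lower bound for $\mu$ with the other upper bound gives $D^2\ge1+\eps|K_0|-O(r^3)$. Now take the supremum over planes.

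The lower bound is attained on the product of surfaces of curvatures $a$ and $-b$. To see this, use normal coordinates on both factors, scaled as in the proof of Corollary \ref{cor:univ}.

To attain the upper bound, identify $\mathbb{R}^4$ with the quaternions. Near $p=0$, take the metric
\[
g_x(w,w):=|w|^2-\tfrac13\big(a|x\wedge w|^2-(a+b)\langle\mathbf{i}x,w\rangle^2\big).
\]
Since $g_x(x,w)=\langle x,w\rangle$, these coordinates are normal. By \eqref{eq:taylor}, $K(x,w)=a-(a+b)\langle\mathbf{i}x,w\rangle^2$ for orthonormal $x,w$. So $K$ takes its values in $[-b,a]$, with $K(\xi,\mathbf{i}\xi)=-b$ and $K(\xi,\mathbf{j}\xi)=a$. Apply Lemma \ref{lem:rigid} on $V=\mathbb{R}^4$ twice, taking for $J$ the left multiplications by $\mathbf{i}$ and by $\mathbf{j}$. The number $\mu$ is the same both times, so
\[
D^{-2}(1+\eps b)-O(r^3)\le\mu\le1-\eps a+O(r^3).
\]
Thus $D^2\ge1+\eps(a+b)-O(r^3)$.
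\end{proof}

So normal coordinates are optimal to second order among charts whenever the curvature at $p$ does not take both signs. The last example shows that the converse fails in dimension four. It holds in dimension three.

\begin{theorem}[dimension three]
Let $n=3$. Then $\Dch(r)=\Dexp(r)+o(r^2)$ if and only if $K_+K_-=0$.
\end{theorem}

\begin{proof}
By \eqref{eq:chart}, we only need to improve on normal coordinates when $K_+,K_->0$. In dimension three, there is a symmetric operator $\Gamma$ (the Schouten tensor) such that $K(x,w)=\langle\Gamma x,x\rangle+\langle\Gamma w,w\rangle$ for orthonormal $x,w$. Put $Z(x):=\Gamma x+\langle\Gamma x,x\rangle x$.

Write pairs of points as $(x,x+\ell w)$, and consider the compact set of triples $(x,w,\ell)$ with $|w|=1$, $\ell\ge0$ and $x,x+\ell w\in\B$. The functions
\[
q=R(x,w),\qquad \tilde q:=\int_0^1\langle w,\partial_wZ(x+\tau\ell w)\rangle\,d\tau
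\]
are continuous on this set. If $q$ equals $K_+$ or $-K_-$, then $|x\wedge w|=1$. So $x,w$ are orthonormal and $\ell=0$, and therefore $\tilde q=q$. Thus $\tilde q$ is positive near the maximizers of $q$ and negative near its minimizers. By compactness, for a small fixed $\theta>0$,
\[
-K_-<\min(q-\theta\tilde q)\le\max(q-\theta\tilde q)<K_+ .
\]
For small $r$, the map $F(x):=x-\theta\eps Z(x)/2$ is a smooth chart. Corollary \ref{cor:up}, with $e=-\theta\tilde q$, completes the proof.
\end{proof}

We now return to the form of the lemma in \cite{KM}, in which the sets pass through the center.

\begin{corollary}[sets through the center]
Let $\psi$ be a chart on $B_r$, and let $0<l\le L$. Suppose that \eqref{eq:sets} holds for all $u\in B_r$ and all $\Omega\subset B_r$ containing $p$. Then
\[
L/l\ge1+\max\{K_+,K_-\}\,r^2/6-O(r^3).
\]
\end{corollary}

\begin{proof}
We may assume that $\psi(p)=0$ and $L/l\le1+\max\{K_+,K_-\}r^2/6$. The set $\{p\}$ gives $l\,d(u,p)\le|\psi(u)|\le L\,d(u,p)$. The set $\{p,v\}$ then gives
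\[
l\,d(u,v)\le|\psi(u)-\psi(v)|\le L\,d(u,v)\qquad\text{whenever } L\,d(u,v)<l\,d(u,p).
\]
So the pointwise Lipschitz constants of $\psi$ and $\psi^{-1}$ are everywhere at most $L$ and $1/l$. These maps therefore multiply lengths of curves by at most these factors.

Let $|z|<lr$. As long as the segment from $0$ to $z$ stays in $\psi(B_r)$, its preimage is a Lipschitz curve in the closed ball of radius $|z|/l<r$ about $p$. This ball is complete and $\psi(B_r)$ is open, so the whole segment lies in $\psi(B_r)$. Hence $\psi^{-1}$ is defined and $(1/l)$-Lipschitz on $\{|z|<lr\}$. This set contains $\psi(B_{r'})$, where $r':=rl/L$.

By the statement about segments in Lemma \ref{lem:exp}, $\psi$ is Lipschitz on $B_{r'}$ with constant $(1+O(r^3))L$. Thus $\Dch(r')\le(1+O(r^3))L/l$. Since $r'=r+O(r^3)$, Theorem \ref{thm:chart} gives the result.
\end{proof}

\section{Application}

We first interpret the results for weak sharp minima. We then consider the Stiefel manifold, on which \cite{KM} models a Cheeger type constant of a graph.

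\begin{example}[moduli of weak sharp minima]
Let $f$ be a real function on a metric space, with a nonempty set $\Omega$ of minimizers. Its best modulus $\alpha(f)$ is the supremum of all $\alpha$ with $f\ge\min f+\alpha\dist(\cdot\,;\Omega)$. Let $\psi$ be a map of finite distortion on $B_r$, and let $f\colon B_r\to\mathbb{R}$ satisfy $0<\alpha(f)<\infty$. By \eqref{eq:sets}, the function $f\circ\psi^{-1}$ on $\psi(B_r)$ satisfies
\[
l(\psi)\le\frac{\alpha(f)}{\alpha(f\circ\psi^{-1})}\le L(\psi).
\]
As $v$ varies, the functions $f=d(\cdot,v)$ approach the upper bound, and the functions $f=|\psi(\cdot)-\psi(v)|$ approach the lower bound. So $D(\psi)$ is exactly the factor by which a modulus is left undetermined when it is computed through $\psi$.

On a hyperbolic space of curvature $-1$ and dimension $2\le n\le\infty$, the least such factor is $1+r^2/6+O(r^3)$ if the transferred problem must be posed on an open set. It is $1+c_nr^2/6+O(r^3)$ if the transferred problem may be posed on an arbitrary subset of a Hilbert space.
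\end{example}

\begin{example}[Stiefel manifolds]
Let $\M=\{U\in\mathbb{R}^{m\times k}:U^TU=I_k\}$, where $2\le k\le m-2$, with the metric induced by the Frobenius norm. Its second fundamental form at $U$ is $-\frac12U(X^TY+Y^TX)$; see \cite{EAS}. By the Gauss equation, orthonormal tangent vectors $X,Y$ satisfy
\[
K(X,Y)=\langle X^TX,Y^TY\rangle-\tfrac14|X^TY+Y^TX|^2 .
\]
Let $f_1,f_2\in\mathbb{R}^m$ be orthonormal and orthogonal to the columns of $U$, and let $e_1,e_2\in\mathbb{R}^k$ be orthonormal. Then $K(f_1e_1^T,f_2e_1^T)=1$ and $K(f_1e_1^T,f_1e_2^T)=-1/2$. Corollary \ref{cor:up} and Theorem \ref{thm:main}(i) give
\[
\Dexp(r)\ge1+r^2/4-O(r^3),\qquad \Dhil(r)\ge1+r^2/6-O(r^3).
\]
A unit speed geodesic satisfies $|\ddot\gamma|=|\dot\gamma^T\dot\gamma|\le1$, so $\langle\dot\gamma(\tau),\dot\gamma(0)\rangle\ge\cos\tau$ for $|\tau|\le\pi$. Integrating from the midpoint shows that a geodesic of length $\ell\le\pi$ has a chord of length at least $2\sin(\ell/2)$. Hence the inclusion $B_r\subset\mathbb{R}^{m\times k}$ has distortion at most $r/\sin r=1+r^2/6+O(r^4)$. On these manifolds, the inclusion is therefore optimal to second order among all maps into Hilbert spaces, and normal coordinates are not.
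\end{example}

\section{Concluding Remarks}

We found the largest factors by which a chart, or an arbitrary map into a Hilbert space, can reduce the second order distortion of normal coordinates. We also computed the least distortion to second order in three cases: for charts when the curvature at the center has one sign, for maps into Hilbert spaces when it is nonnegative, and for such maps when it has the same negative value on all planes. For a general curvature tensor, we have bounds within an absolute factor, but no exact value. We also do not know whether Theorem \ref{thm:iff} holds in infinite dimension. Theorem \ref{thm:main}(iii) gives an improvement there when the curvature at $p$ is bounded above by a negative number.

\end{document}
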